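# A cubic trade-off between size and integrality gap for graph-independent linear formulations of minimum-cardinality edge addition

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-cardinality edge addition problem (MinCEAP) asks for the fewest new edges that bring every member of a polarized group within distance $D$ of the rest of a network. Interian, Moreno, and Ribeiro modeled it as a hop-constrained tree problem whose objective function encodes the network. We study all linear formulations of this kind, allowing arbitrary coefficients and auxiliary variables but requiring the constraints to be independent of the input graph. For groups of $n$ vertices and every fixed $D\ge3$, we prove that such a formulation with $s$ inequalities has integrality gap at least $\min\{n^3/s,\,n^{1/3}\}$, up to a polylogarithmic factor. A partially aggregated flow model matches the first term. Thus, up to polylogarithmic factors, $n^3/g$ inequalities are necessary and sufficient for gap $g$, from logarithmic gaps up to nearly $n^{1/3}$. For $D=2$, or when the constraints may use precomputed distances, $O(n^2)$ inequalities give a logarithmic gap.

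*Keywords:* polarization; edge addition; hop-constrained trees; extended formulations; integrality gap

## 1. Motivation

Members of a polarized group may be several links away from anyone who holds a different opinion. Interian et al. (2021) proposed to shorten these distances with as few new links as possible. They proved that the resulting problem, MinCEAP, is NP-hard, and they compared three integer programming formulations for it.

Their first formulation describes spanning trees of depth at most $D$. Apart from two optional families of constraints that fix variables, the network appears only in its objective function. Their second formulation, adapted from Demaine and Zadimoghaddam (2010), builds its constraints from precomputed distances. Both have $O(n^2)$ variables and constraints, but the first performed much worse in the experiments. We ask whether additional variables and valid inequalities can make the first formulation as strong as the second at a comparable size.

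Stronger models of hop-constrained trees are well known. Gouveia (1998) used hop-indexed flows with one commodity per vertex, which take $O(Dn^3)$ inequalities. Gouveia et al. (2011) used cuts in a layered graph. Commodities can be aggregated to obtain smaller models with weaker bounds.

Lower bounds on the size of linear formulations go back to Yannakakis (1991), whose method was extended to approximations by Braun et al. (2015). Chan et al. (2016), Kothari et al. (2017), and Bazzi et al. (2019) showed that certain constant gaps require superpolynomial size for constraint satisfaction and vertex cover. Our question concerns gaps that are attainable in polynomial size, so the degree of the polynomial has to be determined. The closest result we know is a recent near-cubic lower bound for exact formulations of the spanning tree polytope (arXiv:2612.14834). We need a bound that holds for depth three and for relaxations that may be wrong by a polynomial factor. We know of no earlier superquadratic bound in this setting.

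We show that, for every fixed $D\ge3$, a linear formulation with $s$ inequalities whose constraints do not depend on the graph has gap at least

$$\frac{\min\{n^3/s,\ n^{1/3}\}}{(\ln n)^{O(1)}}.$$

Hence no such strengthening of the first formulation reaches the logarithmic gap of the second with $n^{3-\varepsilon}$ inequalities. For gaps between $1+\ln n$ and nearly $n^{1/3}$, aggregating commodities is an optimal way to trade strength for size in this class, up to polylogarithmic factors.

Section 2 defines the class of formulations. Section 3 gives the upper bounds, and Section 4 proves the lower bound. Section 5 discusses what remains open.

## 2. Problem formulation

### 2.1. Basic assumptions

**Minimum-cardinality edge addition problem (MinCEAP)**

*Instance:* A graph $G=(V,E)$, a proper subset $A\subset V$, and an integer $D$.

*Goal:* Add as few edges as possible so that each vertex of $A$ is within distance $D$ of $V\setminus A$.

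Following Interian et al. (2021), we contract $V\setminus A$ to a root $v'$. An instance is then an arbitrary graph $H$ on $A\cup\{v'\}$. We write $n=|A|$.

An *arc* is a pair $(u,v)$ with $u\in A$, $v\in A\cup\{v'\}$, and $u\ne v$. Its weight $w_{uv}$ is $0$ if $uv$ is an edge of $H$, and $1$ otherwise. A *$D$-tree* is a tree spanning $A\cup\{v'\}$, directed toward $v'$, of depth at most $D$. The optimal value $\mathrm{OPT}(H)$ is the minimum of

$$\sum_{(u,v)}w_{uv}x_{uv} \tag{1}$$

over the incidence vectors $x$ of $D$-trees.

**Definition 2.1.** A *graph-independent formulation* is a polyhedron $Q$, depending only on $n$ and $D$, in the variables $x$ and any auxiliary variables, whose projection contains the incidence vector of every $D$-tree. Its *size* is its number of inequalities; equations are not counted. We write $\mathrm{LP}_Q(H)$ for the infimum of (1) over $Q$. The formulation has *gap at most $g$* if $\mathrm{OPT}(H)\le g\,\mathrm{LP}_Q(H)$ whenever $\mathrm{OPT}(H)\ge1$.

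This is the usual setting for extended formulations. It includes the linear relaxation of the first formulation of Interian et al. (2021) without the optional constraints, to which we return in Remark 4.9. Their second and third formulations use the graph in the constraint matrix and lie outside it.

### 2.2. Approach

In the trees we consider, many clients are attached to $k$ hubs, and all these hubs are attached to one gateway. In each instance, a single client $c$ is too far from the root. The flow model detects this by following $c$ through its hub $a$ and gateway $b$, using one variable for each triple $(c,a,b)$.

We show that an arbitrary formulation must do something similar. The slack of each inequality is split into polylogarithmically many pieces. By a sampling argument, only the pieces that specify both $a$ and $b$ can certify a lower bound much larger than $1/k$. By an information argument, $d$ pieces that specify the same pair $(a,b)$ can serve only about $kd$ clients. About $n^3/k$ pieces are therefore needed.

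## 3. Integer programming formulations

### 3.1. Covering inequalities

Call $v\in A$ *remote* if its distance from $v'$ in $H$ exceeds $D$. Let $B(v)$ be the set of vertices within distance $D-1$ of $v$ in $H[A]$.

**Lemma 3.1.** *If $y\ge0$ and $\sum_{u\in B(v)}y_u\ge1$ for every remote $v$, then $\mathrm{OPT}(H)\le(1+\ln n)\sum_u y_u$.*

*Proof.* By the bound of Lovász (1975) on the ratio of integral to fractional covers, some set of at most $(1+\ln n)\sum_u y_u$ vertices meets all these sets $B(v)$. Join its members to $v'$. □

The linear relaxation of the second formulation of Interian et al. (2021) implies these covering inequalities, so its gap is at most $1+\ln n$.

For $D=2$, a graph-independent formulation of size $O(n^2)$ does equally well. Take $x\ge0$, $\sum_u x_{vu}=1$ for $v\in A$, and $x_{vu}\le x_{uv'}$ for distinct $u,v\in A$. Then $y_v=\sum_u w_{vu}x_{vu}$ satisfies the hypothesis of Lemma 3.1.

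### 3.2. A partially aggregated formulation

Let $1\le t\le n$ be an integer. Partition $A$ into $\lceil n/t\rceil$ classes of at most $t$ vertices. We use the hop-indexed flows of Gouveia (1998), with one commodity for each class $L$. The variable $\varphi^L_{uvj}$ is the flow of class $L$ that uses arc $(u,v)$ as its $j$th step, for $1\le j\le D$. We minimize (1) subject to

$$\sum_v x_{uv}=1,\qquad \forall u\in A, \tag{2}$$

$$\sum_v\varphi^L_{uv1}=[u\in L],\qquad \forall L,\ u\in A, \tag{3}$$

$$\sum_v\varphi^L_{uv,j+1}=\sum_z\varphi^L_{zuj},\qquad \forall L,\ u\in A,\ j<D, \tag{4}$$

$$\varphi^L_{uvD}=0,\qquad \forall L,\ (u,v)\text{ with }v\ne v', \tag{5}$$

$$\sum_j\varphi^L_{uvj}\le t\,x_{uv},\qquad \forall L,\ (u,v), \tag{6}$$

and $x,\varphi\ge0$. Square brackets denote indicators.

Constraints (2) choose a parent for each vertex. Constraints (3)–(5) send one unit from each member of $L$ to the root in at most $D$ steps. Constraints (6) confine the flow to the chosen arcs. The feasible binary vectors $x$ are exactly the $D$-trees.

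**Proposition 3.2.** *Formulation (2)–(6) has size $O(Dn^3/t)$ and gap at most $t(1+\ln n)$.*

*Proof.* The size is immediate. Given a feasible point, put $y_u=\sum_z w_{uz}x_{uz}$. Let $v$ be remote, and decompose the flow of its class into walks to $v'$ with at most $D$ arcs. The walks starting at $v$ carry one unit in total. Each contains an arc of weight $1$, and the first such arc has its tail in $B(v)$. By (6), $1\le t\sum_{u\in B(v)}y_u$. Apply Lemma 3.1 to $ty$. □

Table 1 compares these bounds with the one proved next.

**Table 1.** Size and gap for fixed $D$

| Formulation | Graph-independent? | Size | Gap |
|---|---|---|---|
| Second formulation of Interian et al. | No | $O(n^2)$ | $\le1+\ln n$ |
| Section 3.1, $D=2$ | Yes | $O(n^2)$ | $\le1+\ln n$ |
| (2)–(6) | Yes | $O(n^3/t)$ | $\le t(1+\ln n)$ |
| Any, $D\ge3$ (Theorem 4.7) | Yes | $s$ | $\ge\min\{n^3/s,n^{1/3}\}/(\ln n)^{O(1)}$ |

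## 4. Lower bound

### 4.1. Construction of the instances

Let $k\ge12$, let $N\ge k^2$ be even, and put $m=kN$. Then $N\ge m^{2/3}$ and $k/N\le m^{-1/3}$. Throughout, $m$ is larger than a suitable absolute constant, and

$$q=\lceil10\ln m\rceil,\qquad \lambda=2q-1,\qquad K=\lambda^{68}.$$

Take disjoint sets of vertices: a set $C$ of $m$ *clients*, a set $\Omega_0$ of $m$ *gateways*, and sets $\Omega_1,\dots,\Omega_k$ of $N$ *hubs* each. Partition every $\Omega_j$ into pairs. A *selection* is a set $Y$ containing exactly one element of each pair. We write $Y_j=Y\cap\Omega_j$.

Add a path of length $D-3$ from $v'$ to a vertex $o_0$, so that $o_0=v'$ when $D=3$. Extend this path by two further vertices $o_1,o_2$. For a client $c$ and a selection $Y$, the graph $H_{c,Y}$ consists of this path and the following edges:

- $o_2$ is adjacent to all hubs and gateways;
- $o_0$ is adjacent to the gateways in $Y$;
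- a hub $a$ is adjacent to a gateway $b$, unless $a\notin Y$ and $b\in Y$;
- $c$ is adjacent to the hubs outside $Y$, and every other client is adjacent to all hubs.

The closed neighborhoods of $c$ and $o_0$ are disjoint, and no edge joins them. Hence $c$ is at distance at least $4$ from $o_0$, and it is remote.

Let $\Omega=\Omega_0\times\dots\times\Omega_k$, and let $\mathcal F$ be the set of maps $f:C\to\{1,\dots,k\}$. Each $(\omega,f)\in\Omega\times\mathcal F$ defines a $D$-tree. This tree contains the path from $o_2$ to $v'$. It attaches $\omega_0$ to $o_0$, the hubs $\omega_1,\dots,\omega_k$ to $\omega_0$, and each client $c'$ to $\omega_{f(c')}$. All remaining vertices are attached to $o_2$. Its cost in $H_{c,Y}$ is

$$\kappa_{c,Y}(\omega,f)=[\omega_0\notin Y]+[\omega_0\in Y]\sum_{\sigma=1}^k[\omega_\sigma\notin Y]+[\omega_{f(c)}\in Y]. \tag{7}$$

From now on, $\sigma$ ranges over $1,\dots,k$ and $j$ over $0,\dots,k$. For a function $F$ on $\Omega\times\mathcal F$, let $M(F)$ be its uniform mean. We also use its uniform means over the following regions, in which $f$ is unrestricted.

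| Mean | Region | Cost (7) in the region |
|---|---|---|
| $\langle F\rangle_0$ | $\omega_j\in Y$ for all $j$ | $1$ |
| $\langle F\rangle_\sigma$ | $\omega_\sigma\notin Y$, and $\omega_j\in Y$ for $j\ne\sigma$ | $1$ if $f(c)=\sigma$, otherwise $2$ |
| $\langle F\rangle_*$ | $\omega_0\notin Y$ | at most $2$ |

### 4.2. Decomposition of nonnegative functions

Call $\pi:\Omega\times\mathcal F\to[0,1]$ *large* if $M(\pi)\ge m^{-6}$. Its *law* is the probability distribution $p$ on $\Omega$ proportional to $\sum_f\pi(\omega,f)$. Thus $p(\omega)\le m^6/|\Omega|$. Let $p_j$ be the $j$th marginal and $|p_j|$ its Euclidean norm. Let $\operatorname{ag}(\omega,\omega')$ be the number of coordinates in which two tuples agree.

**Lemma 4.1.** *Let $p$ be the law of a large function, and let $\omega,\omega'$ be independent samples from $p$. Then*

$$\sum_j|p_j|\le7\ln m, \tag{8}$$

$$\mathbb E\big[\lambda^{\operatorname{ag}(\omega,\omega')}\,[\operatorname{ag}(\omega,\omega')>32]\big]\le m^{-2}. \tag{9}$$

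*Proof.* Let $\delta_j$ be the relative entropy of $p_j$ with respect to the uniform distribution. Subadditivity of entropy gives $\sum_j\delta_j\le6\ln m$. With $z_a=|\Omega_j|\,p_j(a)$, we have

$$\delta_j=|\Omega_j|^{-1}\sum_a(z_a\ln z_a-z_a+1).$$

Every summand is nonnegative, and it is at least $z_a$ when $z_a\ge e^2$. The values with $z_a\ge e^2$ therefore have total probability at most $\delta_j$. The other values contribute at most $e^2/N$ to $|p_j|^2$. Hence $|p_j|\le\delta_j+e/\sqrt N$, and (8) follows because $k\le\sqrt N$.

The probability of agreement in at least $d$ coordinates is at most $m^6\binom{k+1}{d}N^{-d}\le m^6(2m^{-1/3})^d$. Since $2\lambda\le m^{1/12}$, the left side of (9) is at most $\sum_{d\ge33}m^{6-d/4}\le m^{-2}$. □

A *piece* is a large function together with a set of at most seven *fixed* coordinates, such that its law has two properties:

- each fixed coordinate takes a single value;
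- in each other coordinate, called *free*, every value has probability less than $1/K$.

The next lemma is a variant of the decompositions used by Göös et al. (2016) and Kothari et al. (2017). Our threshold $K$ is polylogarithmic, which keeps the number of pieces polylogarithmic.

**Lemma 4.2.** *Every $\psi:\Omega\times\mathcal F\to[0,1]$ is a sum of at most $6K^7\ln m$ pieces and a nonnegative remainder of mean less than $m^{-5}$.*

*Proof.* Suppose that the current remainder, initially $\psi$, has mean at least $m^{-5}$. Start with all coordinates free. While a free coordinate has a value of probability at least $1/K$ under the current law, fix it by multiplying the function by the indicator of that value.

After $d$ steps, the mean is at least $m^{-5}K^{-d}$ and at most $N^{-d}$. This is impossible for $d=8$, since $N^{-8}\le m^{-16/3}$. The process therefore stops within seven steps. The result carries at least a fraction $K^{-7}$ of the mean of the remainder, so it is large and is a piece. Subtract it and repeat. There are at most $5K^7\ln m+1$ rounds. □

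### 4.3. Random selections

Choose $Y$ uniformly at random. Put $\xi(a)=1$ for $a\in Y$ and $\xi(a)=-1$ otherwise. Each pair contributes one independent uniform sign. For a function $T$ of these signs, write $\|T\|_q=(\mathbb E|T|^q)^{1/q}$. Markov's inequality gives

$$\Pr\big(|T|>e\|T\|_q\big)\le m^{-10}. \tag{10}$$

We use the inequality of Bonami (1970): if a multilinear polynomial $T$ in independent uniform signs has coefficients $\hat T(S)$, then $\|T\|_q^2\le\sum_S(q-1)^{|S|}\hat T(S)^2$ for $q\ge2$.

For a nonnegative measure $\mu$ on $\prod_{j\in J}\Omega_j$, define

$$T(\mu)=\sum_\omega\mu(\omega)\prod_{j\in J}(1+\xi(\omega_j)).$$

**Lemma 4.3.** *We have*

$$\|T(\mu)\|_q^2\le\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')\lambda^{\operatorname{ag}(\omega,\omega')}.$$

*If $\mu$ is a probability distribution, then $\|T(\mu)-1\|_q^2$ is at most the same sum minus $1$.*

*Proof.* Expand $T(\mu)=\sum_{I\subseteq J}T_I$, where $T_I=\sum_\eta\mu_I(\eta)\prod_{j\in I}\xi(\eta_j)$ and $\mu_I$ is the marginal on $I$. The polynomial $T_I$ is homogeneous of degree $|I|$, and different sets $I$ use different monomials. Each monomial arises from $2^{|I|}$ tuples $\eta$. By the Cauchy–Schwarz inequality, the squared coefficients of $T_I$ sum to at most $2^{|I|}\sum_\eta\mu_I(\eta)^2$. Bonami's inequality now gives

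$$\|T(\mu)\|_q^2\le\sum_I(2q-2)^{|I|}\sum_\eta\mu_I(\eta)^2=\sum_{\omega,\omega'}\mu(\omega)\mu(\omega')(2q-1)^{\operatorname{ag}(\omega,\omega')}.$$

For the second claim, omit $I=\emptyset$. □

**Lemma 4.4.**

*(a) Let $\pi$ be a piece. With probability at least $1-2m^{-10}$, both of the following hold:*

- *if all fixed values of $\pi$ lie in $Y$, then $\langle\pi\rangle_0\ge M(\pi)/2$;*
- *if coordinate $0$ is free, then $\langle\pi\rangle_*\ge M(\pi)/2$.*

*(b) Let $\pi$ be large. For each $\sigma$, let $\theta_\sigma:\Omega\times\mathcal F\to[0,1]$ be determined by the sets $Y_j$ with $j\neq\sigma$. With probability at least $1-km^{-10}$,*

$$\sum_\sigma\big|\langle\theta_\sigma\pi\rangle_\sigma-\langle\theta_\sigma\pi\rangle_0\big|\le\lambda^{18}M(\pi).$$

*Proof.* Let $p$ be the law of $\pi$.

(a) Let $J$ be any set of free coordinates, and let $p_J$ be the marginal on $J$. By (8), two independent samples agree somewhere in $J$ with probability at most $\sum_{j\in J}|p_j|^2\le7K^{-1/2}\ln m$. Lemma 4.3 and (9) give

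$$\|T(p_J)-1\|_q^2\le7\lambda^{32}K^{-1/2}\ln m+m^{-2}\le(2e)^{-2}.$$

By (10), $|T(p_J)-1|\le1/2$ except with probability $m^{-10}$.

If all fixed values lie in $Y$, then $\langle\pi\rangle_0=M(\pi)T(p)\ge M(\pi)T(p_J)$, where $J$ is the set of all free coordinates. If coordinate $0$ is free, take $J=\{0\}$ and use $\langle\pi\rangle_*=M(\pi)(2-T(p_0))$.

(b) Fix $\sigma$, and let $\Delta=\langle\theta_\sigma\pi\rangle_\sigma-\langle\theta_\sigma\pi\rangle_0$. Then $\Delta=-2\sum_{a\in\Omega_\sigma}\xi(a)\tau_a$, where

$$\tau_a=M\Big(\theta_\sigma\,\pi\,[\omega_\sigma=a]\prod_{j\ne\sigma}(1+\xi(\omega_j))\Big).$$

The numbers $\tau_a$ do not depend on $Y_\sigma$. They satisfy $0\le\tau_a\le M(\pi)T(\mu_a)$, where $\mu_a$ is the restriction of $p$ to $\omega_\sigma=a$, viewed as a measure on the other coordinates.

Condition on the signs outside $\Omega_\sigma$. Then $\Delta$ is linear in the remaining signs. The coefficient of a pair $\{a,a'\}$ has square $4(\tau_a-\tau_{a'})^2\le4(\tau_a^2+\tau_{a'}^2)$. Apply Bonami's inequality conditionally, and then the triangle inequality in $L^{q/2}$:

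$$\|\Delta\|_q^2\le4q\Big\|\sum_a\tau_a^2\Big\|_{q/2}\le4q\,M(\pi)^2\sum_a\|T(\mu_a)\|_q^2.$$

By Lemma 4.3 and (9), the last sum is at most

$$\mathbb E\big[[\omega_\sigma=\omega'_\sigma]\,\lambda^{\operatorname{ag}(\omega,\omega')}\big]\le\lambda^{32}|p_\sigma|^2+m^{-2}\le2\lambda^{32}|p_\sigma|^2,$$

where we used $|p_\sigma|^2\ge1/N$. By (10), $|\Delta|\le\lambda^{17}M(\pi)|p_\sigma|$ except with probability $m^{-10}$. Sum over $\sigma$ and use (8). □

### 4.4. Balancing the clients

Fix $\sigma$ and an arbitrary map $\Phi:\mathcal F\to\mathbb R^d$. In this subsection, $f$ is uniform on $\mathcal F$. Call a client $c$ *balanced* if there are functions $\theta:\mathcal F\to[0,1]$ and $\theta':\mathcal F\to[0,\infty)$ such that

- $\theta(f)=0$ when $f(c)=\sigma$, and $\theta'(f)=0$ when $f(c)\ne\sigma$;
- $\mathbb E\theta=\mathbb E\theta'=1/4$ and $\mathbb E(\theta\Phi)=\mathbb E(\theta'\Phi)$.

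The next proof uses the idea behind the space lower bound for approximate membership testers of Carter et al. (1978).

**Lemma 4.5.** *At most $kd\ln(m+1)$ clients are not balanced.*

*Proof.* Let $U$ be the set of these clients, and let $c\in U$. As $\theta$ ranges over the functions into $[0,1]$ that have mean $1/4$ and vanish when $f(c)=\sigma$, the vectors $4\mathbb E(\theta\Phi)$ form a nonempty compact convex set. This set is disjoint from $\operatorname{conv}\{\Phi(f):f(c)=\sigma\}$. Choose an affine function $\ell_c$ that is negative on the first set and positive on the second, and put $\Pi_c=[\ell_c(\Phi(f))>0]$.

We have $\Pi_c=1$ whenever $f(c)=\sigma$. The event that $\Pi_c=1$ and $f(c)\ne\sigma$ has probability less than $1/4$. Otherwise, a multiple of its indicator would give a point of the first set at which $\ell_c>0$. Thus $\Pr(\Pi_c=1)\le1/4+1/k\le1/3$.

Let $\beta_c=[f(c)=\sigma]$. The mutual information $I(\Pi_c;\beta_c)$ is the average relative entropy of the law of $\Pi_c$ given $\beta_c$ with respect to its unconditional law. The case $\beta_c=1$ alone contributes at least $(\ln3)/k$. The bits $\beta_c$ are independent, so the entropy of $\Pi=(\Pi_c)_{c\in U}$ is at least

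$$\sum_{c\in U}I(\Pi_c;\beta_c)\ge|U|/k.$$

On the other hand, no $d+1$ halfspaces in $\mathbb R^d$ realize all membership patterns, because their normals are linearly dependent. By the lemma of Sauer (1972), $\Pi$ takes at most $\sum_{i\le d}\binom{|U|}{i}\le(m+1)^d$ values. Its entropy is therefore at most $d\ln(m+1)$. □

### 4.5. Size and gap

**Proposition 4.6.** *Let $g\ge1$ and $r\le m^3/(k\lambda^{480})$. Suppose that there are nonnegative functions $\psi_1,\dots,\psi_r$ on $\Omega\times\mathcal F$ and nonnegative numbers $\alpha_i(c,Y)$ such that*

$$\kappa_{c,Y}-\frac1g=\sum_{i=1}^r\alpha_i(c,Y)\,\psi_i\qquad\text{for all }c\text{ and }Y. \tag{11}$$

*Then $g\ge k/(64\lambda^{18})$.*

*Proof.* Discard zero functions and scale each $\psi_i$ to have maximum $1$. Since $\kappa_{c,Y}\le k+1$, all coefficients $\alpha_i(c,Y)$ are at most $k+1$.

Decompose each $\psi_i$ by Lemma 4.2. This gives at most $6rK^7\ln m\le m^3$ pieces, none of which depends on $c$ or $Y$. Let $R$ be $k+1$ times the sum of the remainders. Then $M(R)\le(k+1)m^{-2}$.

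*Step 1: the weights.* A piece is *pinned* at $(a,b)\in\Omega_\sigma\times\Omega_0$ if coordinates $\sigma$ and $0$ are fixed to $a$ and $b$. Each piece is pinned at no more than six pairs.

Given $Y$, define a vector $\Phi_{ab}(f)$ with one entry for each piece $\pi$ pinned at $(a,b)$. The entry is the mean of $\pi(\omega,f)$ over all $\omega$ with $\omega_\sigma=a$, $\omega_0=b$, and $\omega_j\in Y_j$ for $j\notin\{0,\sigma\}$. This map does not depend on $Y_\sigma$.

Call $(c,a,b)$ balanced if $c$ is balanced for $\sigma$ and $\Phi_{ab}$. In that case, choose witnesses $\theta_{cab},\theta'_{cab}$ by a rule that depends only on $c$, $\sigma$, and $\Phi_{ab}$. Otherwise, set both functions to zero. Define

$$\theta_{c\sigma}(\omega,f)=\theta_{c\,\omega_\sigma\omega_0}(f),\qquad \theta'_{c\sigma}(\omega,f)=\theta'_{c\,\omega_\sigma\omega_0}(f).$$

By Lemma 4.5, for every $Y$ the number of unbalanced triples is at most

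$$k\ln(m+1)\cdot36\,rK^7\ln m\le m^3/8. \tag{12}$$

*Step 2: the instance.* For a random selection, $\sum_\sigma\langle R\rangle_\sigma$ has expectation $kM(R)\le1/2$. By Markov's inequality and a union bound, we can fix $Y$ so that:

- $\sum_\sigma\langle R\rangle_\sigma\le1$;
- the conclusions of Lemma 4.4(a) hold for every piece;
- for every client $c$, the conclusion of Lemma 4.4(b) holds with the weights $\theta_{c\sigma}$, for every piece and for the constant function $1$.

There are $m^3/4$ triples $(c,a,b)$ with $a\notin Y$ and $b\in Y$. By (12), at least $m^3/8$ of them are balanced. Each of these contributes $1/(Nm)$ to $\sum_c\sum_\sigma\langle\theta_{c\sigma}\rangle_\sigma$. We can therefore fix a client $c$ with

$$\sum_\sigma W_\sigma\ge k/8,\qquad\text{where }W_\sigma=\langle\theta_{c\sigma}\rangle_\sigma=\langle\theta'_{c\sigma}\rangle_\sigma. \tag{13}$$

Drop $c$ from the notation and put $S=\kappa_{c,Y}-1/g$. Equation (11) becomes

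$$S=\sum_\pi\alpha_\pi\pi+R',\qquad\text{with }\alpha_\pi\ge0\text{ and }0\le R'\le R.$$

*Step 3: two kinds of pieces.* Call a piece *tame* if coordinate $0$ is free or all its fixed values lie in $Y$. By Lemma 4.4(a),

$$\sum_{\pi\text{ tame}}\alpha_\pi M(\pi)\le2\langle S\rangle_*+2\langle S\rangle_0\le6.$$

In region $0$ we have $S=1-1/g$. Apply Lemma 4.4(b), first to the tame pieces and then to the constant function:

$$\sum_\sigma\sum_{\pi\text{ tame}}\alpha_\pi\langle\theta_\sigma\pi\rangle_\sigma\le\sum_\sigma\langle\theta_\sigma S\rangle_0+6\lambda^{18}\le\Big(1-\frac1g\Big)\sum_\sigma W_\sigma+7\lambda^{18}. \tag{14}$$

Now let $\pi$ be a piece that is not tame and does not vanish on region $\sigma$. It fixes coordinate $0$, and it fixes some value outside $Y$. In region $\sigma$, that value can only belong to coordinate $\sigma$. Thus $\pi$ is pinned at a pair in $\Omega_\sigma\times\Omega_0$, and the choice of the weights gives $\langle\theta_\sigma\pi\rangle_\sigma=\langle\theta'_\sigma\pi\rangle_\sigma$.

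The function $\theta'_\sigma$ is supported on $f(c)=\sigma$, and there $S=1-1/g$ throughout region $\sigma$. Hence

$$\sum_{\pi\text{ not tame}}\alpha_\pi\langle\theta_\sigma\pi\rangle_\sigma\le\langle\theta'_\sigma S\rangle_\sigma=\Big(1-\frac1g\Big)W_\sigma. \tag{15}$$

*Step 4: conclusion.* The function $\theta_\sigma$ is supported on $f(c)\ne\sigma$, so $\langle\theta_\sigma S\rangle_\sigma=(2-1/g)W_\sigma$. Sum over $\sigma$ and use (14), (15), and the bound on $R$:

$$\Big(2-\frac1g\Big)\sum_\sigma W_\sigma\le2\Big(1-\frac1g\Big)\sum_\sigma W_\sigma+7\lambda^{18}+1.$$

Thus $\sum_\sigma W_\sigma\le8g\lambda^{18}$, and (13) completes the proof. □

We can now prove the main result. The parameter $h$ shows that the gap also occurs on instances that need many new edges.

**Theorem 4.7.** *Fix $D\ge3$, and let $n$ be sufficiently large. Let $Q$ be a graph-independent formulation of size at most $s$, where $s\ge1$. For every integer $1\le h\le n$, there is an instance $H$ with $\mathrm{OPT}(H)\ge h$ and $\mathrm{LP}_Q(H)\le\mathrm{OPT}(H)/\gamma$, where*

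$$\gamma=\frac{\min\{(n/h)^3/s,\ (n/h)^{1/3}\}}{(\ln n)^{500}}.$$

*Proof.* If $\gamma\le1$, take the graph with no edges. Otherwise $n/h\ge(\ln n)^{1500}$. Put $m_0=\lfloor n/(4h)\rfloor$ and

$$k=\Big\lfloor\min\Big\{\frac{m_0^{1/3}}2,\ \frac{m_0^3}{8(s+1)(21\ln n)^{480}}\Big\}\Big\rfloor,\qquad N=2\Big\lfloor\frac{m_0}{2k}\Big\rfloor .$$

For large $n$ we have $k\ge\gamma(\ln n)^{19}$, $N\ge k^2$, $m_0/2\le m\le m_0$, and $\lambda\le21\ln n$. It follows that

$$s+1\le\frac{m^3}{k\lambda^{480}}\qquad\text{and}\qquad\gamma<\frac{k}{64\lambda^{18}}. \tag{16}$$

Take $h$ copies of $H_{c,Y}$ that share only the root. They use $h(3m+D-1)\le n$ other vertices. Join all unused vertices to the root, and call the resulting graph $H^h_{c,Y}$. Each copy has a remote client. In any $D$-tree, the first arc of weight $1$ on the path from that client has its tail in the same copy. Hence $\mathrm{OPT}(H^h_{c,Y})\ge h$.

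For each $(\omega,f)$, use the corresponding tree in every copy and attach the unused vertices to the root. This $D$-tree costs $h\kappa_{c,Y}(\omega,f)$. Choose a point of $Q$ that projects to it, and let $\psi_i(\omega,f)\ge0$ be the slack of the $i$th inequality at that point.

Suppose that $\mathrm{LP}_Q(H^h_{c,Y})\ge h/\gamma$ for all $c$ and $Y$. We use the factorization argument of Yannakakis (1991). By linear programming duality, the objective function minus $h/\gamma$ equals, on $Q$, a nonnegative combination of the slacks and the constant $1$. Dividing by $h$ gives (11) with $g=\gamma$ and $r\le s+1$. By (16), this contradicts Proposition 4.6. □

**Corollary 4.8.** *Fix $D\ge3$, and let $n$ be sufficiently large.*

*(a) For $1+\ln n\le g\le n^{1/3}/(\ln n)^{501}$, the least size of a graph-independent formulation with gap at most $g$ lies between $n^3/(g(\ln n)^{500})$ and $O(n^3\ln n/g)$.*

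*(b) Fix $0<\varepsilon\le1$. Every graph-independent formulation $Q$ of size $O(n^{3-\varepsilon})$ has an instance with*

$$\mathrm{OPT}(H)\ge n^{\varepsilon/4-o(1)}\max\{1,\lceil\mathrm{LP}_Q(H)\rceil\}.$$

*Proof.* For (a), use Theorem 4.7 with $h=1$ and Proposition 3.2 with $t=\lfloor g/(1+\ln n)\rfloor$. For (b), take $h=\lceil n^{\varepsilon/4}\rceil$. Then $\gamma\ge n^{\varepsilon/4-o(1)}$, and $\max\{1,\lceil\mathrm{LP}_Q(H)\rceil\}\le(1/h+1/\gamma)\,\mathrm{OPT}(H)$. □

Part (b) shows that the gap stays polynomial when the linear bound is rounded up.

**Remark 4.9.** The optional constraints in the first formulation of Interian et al. (2021) attach every neighbor of $v'$ directly to $v'$. For $D\ge4$, the root has the same neighbors in all the graphs $H^h_{c,Y}$, and all our trees attach them directly to it. For these values of $D$, Theorem 4.7 therefore holds even if the formulation depends on the neighborhood of the root and fixes these arcs.

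## 5. Concluding remarks

For every fixed $D\ge3$, a graph-independent linear formulation of MinCEAP needs $n^{3-o(1)}$ inequalities to attain a gap of $n^{o(1)}$. Precomputing distances, as the second formulation of Interian et al. (2021) does, thus saves a factor of $n^{1-o(1)}$ in size. Since the proof uses only hop-constrained trees and costs in $\{0,1\}$, the lower bound also holds for cost-independent formulations of the hop-constrained minimum spanning tree problem, already with three hops.

The results are asymptotic and concern the worst case. We have not optimized the powers of the logarithm, and the lower bound says nothing about instances of the sizes used in experiments.

The trade-off for gaps above $n^{1/3}$ remains open. The restriction comes from the requirement $k\le\sqrt N$ in Lemma 4.1. In particular, for graph-independent formulations of size $O(n^2)$, we know only that the best gap lies between $n^{1/3-o(1)}$ and $O(n\log n)$. We also do not know whether semidefinite formulations obey the same trade-off.
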